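# Counting and Learning Convex Partitions in Spaces of Bounded Helly Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study in how many ways a graph, or any finite convexity space, can be split into convex classes, and how efficiently such a split can be learned. The usual bounds go through the VC dimension and therefore depend on the Radon number. We show that the Helly number suffices, although it does not bound the VC dimension. A convexity space with $n\ge2$ points and Helly number $p\ge2$ has at most $2\sum_{i<p}\binom{n-1}{i}$ halfspaces. This is Cover's formula for $\mathbb R^{p-1}$, and it is attained for all $n\ge p$. For $k\ge2$ classes there are at most $2n^{(p-1)\binom k2}$ convex partitions, and we list them in time $n^{O(k^2p)}$ using an oracle for convex hulls. For abstract spaces with $p\ge3$, the factor $p-1$ in the exponent cannot be lowered below $p-2$. On connected weighted graphs we obtain an active learner for $k$ geodesically convex classes. It makes at most $O(k^2p\log n)$ times the optimal worst-case number of queries and runs in polynomial time for fixed $k$ and $p$.

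## 1 Introduction

We prove a counting theorem for convex classes and use it to learn them. Linear classifiers owe much of their theory to one count: $n$ points in $\mathbb R^m$ have at most $2\sum_{i\le m}\binom{n-1}{i}$ linearly separable labellings [Cover, 1965]. Thiessen and Gärtner [2021] replaced $\mathbb R^m$ by a graph and line segments by shortest paths. They bounded the number of queries needed to learn two convex classes, related the VC dimension to the Radon number, and suggested $k$ convex classes as a next step.

This setting raises a basic question: which property of the space plays the role of the dimension $m$? Some restriction is needed. A graph can have exponentially many halfspaces, and deciding whether it has a partition into $k$ non-empty convex sets is NP-complete for every fixed $k\ge2$ [Artigas et al., 2011]. Deciding whether a halfspace fits a labelled sample is NP-complete as well [Seiffarth et al., 2023].

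The Radon number gives one answer. It bounds the VC dimension [Moran and Yehudayoff, 2019], so the Sauer–Shelah lemma applies [Sauer, 1972, Shelah, 1972]. We use the other classical measure of dimension, the Helly number. Bounding it is a weaker assumption [Levi, 1951], and it looks too weak: hypercubes have Helly number two, yet their halfspaces shatter arbitrarily large sets. Nevertheless, Cover's formula holds with the Helly number in place of $m+1$.

For finite convexity spaces with $n\ge2$ points and Helly number at most $p$, where $p\ge2$, our contributions are the following.

1. We determine the maximum number of halfspaces exactly for $n\ge p$. For fixed $p$ and $q\ge2$, we determine up to a factor $1+o(1)$ the maximum number of convex sets whose complement is a union of $q$ convex sets (Theorem 3, Proposition 8).
2. We bound the number of partitions into $k$ convex classes by $2n^{(p-1)\binom k2}$ and list them in time $n^{O(k^2p)}$, given an oracle for convex hulls (Theorems 4 and 5).
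3. For weighted graphs and fixed $k$ and $p$, we obtain polynomial-time algorithms for active learning, online learning, and empirical risk minimisation (Theorem 6, Corollary 7).
4. We show that the exponents in the first item are attained by weighted graphs, and that the exponent in the count of partitions is nearly attained by abstract spaces (Propositions 9 and 10).

None of the upper bounds needs a separation axiom.

## 2 Convexity spaces

A *convexity space* is a finite set $X$ with a family $\mathcal C$ of *convex* subsets that contains $\emptyset$ and $X$ and is closed under intersection. We write $n=|X|$. The *convex hull* $\sigma(S)$ is the smallest convex set containing $S$. For a convex set $C$, let $h(C)$ be the minimum size of a set with convex hull $C$.

Our main example is a connected graph $G$ with positive edge weights. The interval $I(u,v)$ consists of the vertices on shortest $u$-$v$-paths, and $C\subseteq V(G)$ is convex if $I(u,v)\subseteq C$ for all $u,v\in C$. Convex hulls can then be computed in polynomial time. For abstract spaces we assume an oracle for $\sigma$.

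A *convex $k$-partition* is a labelling $\lambda:X\to\{1,\dots,k\}$ whose classes are convex. Classes may be empty. For $q\ge1$ let
$$\mathcal C_q=\{C\in\mathcal C \mid X\setminus C\text{ is a union of } q\text{ convex sets}\}.$$
Thus $\mathcal C_1$ is the set of *halfspaces*, and every class of a convex $k$-partition belongs to $\mathcal C_{k-1}$.

The *Helly number* $\operatorname{he}(X)$ is the least integer $p\ge2$ with the following property: a family of convex sets has a common point whenever any $p$ or fewer of its members do. The *Radon number* $r(X)$ is the least $r$ such that every set of $r$ points can be split into two parts with intersecting convex hulls. In $\mathbb R^m$ these numbers are $m+1$ and $m+2$. We write $\log$ for the binary logarithm.

## 3 Learning convex partitions

Throughout this section, $p\ge2$ is an upper bound on the Helly number and $k\ge2$.

### 3.1 Upper bounds

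We first count the sets that can occur as a single class. Fix $q\ge1$ and let
$$c=\max\{p,\ q(p-1)\}.$$
The *core* of a non-empty set $T$ is the part of its convex hull that survives the deletion of any one point:
$$\operatorname{core}(T)=\bigcap_{t\in T}\sigma(T\setminus\{t\}).$$
The Helly property enters through the following lemma.

**Lemma 1.** *Let $|T|=c+1$. Every $C\in\mathcal C_q$ that contains $\operatorname{core}(T)$ contains a point of $T$.*

For $S\subseteq X$, let $x_S$ be the function on $\mathcal C_q$ with $x_S(C)=1$ if $S\subseteq C$ and $x_S(C)=0$ otherwise. Writing $x_v$ for $x_{\{v\}}$, we have $x_S=\prod_{v\in S}x_v$. With $Z=\operatorname{core}(T)$, Lemma 1 says that $x_Z\prod_{t\in T}(1-x_t)=0$. Since $Z\subseteq\sigma(T)$, we also have $x_{Z\cup T}=x_T$. Expanding the product gives
$$x_T=\sum_{R\subsetneq T}(-1)^{|T\setminus R|+1}\,x_{Z\cup R}.\tag{1}$$

The core can be large, so this identity can raise the degree. It makes progress in another way: every set $Z\cup R$ on the right lies in one of the hulls $\sigma(T\setminus\{t\})$. Induction on the hull then brings the degree down.

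**Lemma 2.** *For every $S\subseteq X$, the function $x_S$ is an integer linear combination of functions $x_R$ with $R\subseteq\sigma(S)$ and $|R|\le c$.*

Comparing dimensions gives our main result.

**Theorem 3.** *Every convexity space with $n\ge1$ points and Helly number at most $p$ satisfies*
$$|\mathcal C_1|\le2\sum_{i=0}^{p-1}\binom{n-1}{i}\qquad\text{and}\qquad|\mathcal C_q|\le\sum_{i=0}^{q(p-1)}\binom ni\quad\text{for } q\ge2 .$$

**Theorem 4.** *Every convexity space with $n\ge2$ points and Helly number at most $p$ has at most $2n^{(p-1)\binom k2}$ convex $k$-partitions.*

The exponent is the one we would get in $\mathbb R^{p-1}$ by choosing a separating hyperplane for each pair of classes. In general, no such separators exist. For example, $K_{2,3}$ has no halfspaces other than $\emptyset$ and its vertex set, but it splits into two edges and a vertex, all of which are convex. So the multi-class bound is not a consequence of the bound for halfspaces.

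Lemma 2 also yields an algorithm. Let $D=\sum_{i\le c}\binom ni$ and work over the two-element field $\mathbb F_2$. Represent $C\in\mathcal C_q$ by the vector $u_C=(x_R(C))_{|R|\le c}\in\mathbb F_2^D$. Let $M_v$ be the $D\times D$ matrix whose row $R$ holds the coefficients of an expansion of $x_{R\cup\{v\}}$ as in Lemma 2. Then
$$M_v\,u_C=x_v(C)\,u_C.\tag{2}$$
Each possible class is therefore a common eigenvector of the matrices $M_v$, and its eigenvalues say which points it contains. For $X=\{v_1,\dots,v_n\}$ and $a\in\{0,1\}^i$, let
$$E_a=\{u\in\mathbb F_2^D\mid M_{v_j}u=a_ju\text{ for all } j\le i\}.$$

> **Algorithm 1: Listing convex partitions**
>
> **Input:** convex hull oracle $\sigma$ on $X$, number of classes $k$
>
> **Output:** all convex $k$-partitions
>
> 1. Compute $p=\operatorname{he}(X)$. Set $q=k-1$ and $c=\max\{p,q(p-1)\}$.
> 2. Expand $x_T$ for all sets $T$ of size $c+1$, in order of increasing $|\sigma(T)|$.
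> 3. Form the matrices $M_v$. Let $L$ contain only the empty string.
> 4. Repeat $n$ times: replace $L$ by $\{a\in L\times\{0,1\}\mid E_a\ne\{0\}\}$.
> 5. Read the strings in $L$ as subsets of $X$. Return the $k$-tuples of them that partition $X$ into convex sets.

**Theorem 5.** *Algorithm 1 lists all convex $k$-partitions of a convexity space with $n\ge2$ points and Helly number at most $p$ in time $n^{O(k^2p)}$.*

### 3.2 Active and online learning

Let $\operatorname{qc}_k(G)$ be the least number of adaptive label queries with which a deterministic learner can identify every convex $k$-partition of $G$. The *teaching dimension* $t_k(G)$ is the least $t$ such that each convex $k$-partition is distinguished from all others by its labels on some $t$ vertices. Hull sets of the classes always suffice, so $t_k(G)\le\max_\lambda\sum_i h(\lambda^{-1}(i))$.

Once the partitions are listed, standard learners apply. The *greedy learner* keeps the partitions that fit the answers so far. It queries a vertex that minimises the number of them remaining after the worst answer.

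**Theorem 6.** *Let $G$ be a connected weighted graph with $n\ge2$ vertices and Helly number at most $p$. The greedy learner identifies every convex $k$-partition in time $n^{O(k^2p)}$ using $O(t_k(G)\,k^2p\log n)$ queries. Moreover, $\operatorname{qc}_k(G)\ge t_k(G)$.*

The learner is thus within a factor $O(k^2p\log n)$ of the optimum for the given graph. It does not need to compute minimum hull sets or teaching sets.

**Corollary 7.** *Under the same assumptions, a convex $k$-partition with the fewest errors on a labelled sample can be found in time $n^{O(k^2p)}$ per example. If the labels come from a convex $k$-partition, they can be predicted online in time $n^{O(k^2p)}$ per round with at most $1+(p-1)\binom k2\log n$ mistakes.*

### 3.3 Lower bounds

Theorem 3 is exact for halfspaces and asymptotically exact for $q\ge2$.

**Proposition 8.** *For all $n\ge p\ge2$, there is a convexity space with $n$ points and Helly number $p$ that has exactly $2\sum_{i<p}\binom{n-1}{i}$ halfspaces. It satisfies $|\mathcal C_q|\ge\sum_{i\le q(p-1)}\binom{n-1}{i}$ for all $q$.*

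Restricting to geodesic convexity does not improve the exponents.

**Proposition 9.** *For fixed $p\ge2$ and $q\ge1$, there are weighted graphs with Helly number at most $p$ and $|\mathcal C_q|=\Omega(n^{q(p-1)})$. Under the exponential time hypothesis, there is no computable $f$ such that a halfspace with the fewest errors on a sample of size $O(n)$ can be found in time $f(p)\,n^{o(p)}$ on all weighted graphs with Helly number at most $p$.*

In abstract spaces, the exponent in Theorem 4 has to be quadratic in $k$.

**Proposition 10.** *For fixed $p\ge3$ and $k\ge2$, there are convexity spaces with Helly number at most $p$ and $\Omega\big(n^{(p-2)\binom k2}\big)$ convex $k$-partitions.*

Finally, the logarithmic factors in Section 3.2 are needed. We use the parallel paths of Thiessen and Gärtner [2021, Proposition 2], with simpler weights.

**Proposition 11.** *For all $s\ge1$ and $d\ge2$, there is a weighted graph $G$ with $sd$ vertices, $\operatorname{he}(G)\le2s$, $t_2(G)\le2s$, and $\operatorname{qc}_2(G)\ge s\log(2d)$. Every deterministic online learner for its halfspaces can be forced to make $s\lfloor\log(d+1)\rfloor$ mistakes.*

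## 4 Discussion

**Specific graph families.** Table 1 combines Theorem 3 with bounds on the Helly number. We do not claim that the resulting counts are tight within these families. The first two rows use that the Helly number is at most the size of a largest clique minor [Duchet and Meyniel, 1983]. For comparison, the bound $2w+1$ on the VC dimension at treewidth $w$ [Thiessen and Gärtner, 2021] gives $O(n^{2w+1})$ halfspaces. The third row uses a theorem of Bandelt and Chepoi [1996]. It includes the hypercubes, so the Radon number is unbounded there.

*Table 1: Upper bounds for specific graph families.*

| graph family | Helly number | halfspaces |
|---|---|---|
| weighted, treewidth $w\ge1$ | $\le w+1$ | $\le2n^{w}$ |
| weighted, planar | $\le4$ | $\le2n^3$ |
| unweighted, weakly modular, clique number $\omega\ge2$ | $\omega$ | $\le2n^{\omega-1}$ |
| strongly connected, directed treewidth $w\ge1$ (Section 5) | $\le w+1$ | $\le2n^w$ |

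**Passive learning.** Theorem 3 counts the halfspaces of the whole space. Unlike the Sauer–Shelah lemma, it does not bound their restrictions to a sample in terms of the sample size. It cannot, since the $n$-vertex hypercube has Helly number two and VC dimension at least $\lfloor\log\log n\rfloor$. For fixed $p$, this example is extremal up to a constant factor.

**Proposition 12.** *Every convexity space with $n\ge2$ points and Helly number at most $p$ satisfies $r(X)-1\le p\,2^p\ln(2\log n+2)$. The same bound holds for the VC dimension of its halfspaces.*

Even with this bound, the Sauer–Shelah lemma gives only $n^{O(p2^p\log\log n)}$ halfspaces, whereas Theorem 3 gives $2n^{p-1}$.

**Earlier algorithms.** Glantz and Meyerhenke [2017] list the halfspaces of unweighted bipartite and plane graphs. Grippo et al. [2016] list the convex $k$-partitions of unweighted bipartite graphs for fixed $k$. Chepoi [2024] and Nair [2026] solve halfspace separation for several classes from metric graph theory. Bipartite graphs can have unbounded Helly number, so our results do not subsume this work.

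For convexity defined by induced paths, Bressan et al. [2025] bound the number of halfspaces by $2^{O(\omega)}|E(G)|$ and give efficient learners. Their bound is stronger than ours in that setting. Such a bound is impossible for weighted geodesic convexity in terms of $p$, since by Proposition 9 the exponent of $n$ must grow with $p$.

**Earlier techniques.** Counting a set family by spanning its function space with low-degree monomials is a known way to prove the Sauer–Shelah lemma [Smolensky, 1997]. Varchenko and Gelfand [1987] use the same algebra for hyperplane arrangements. The step we add is identity (1) together with the induction on convex hulls.

Solving polynomial systems through eigenvectors of multiplication matrices is also classical [Auzinger and Stetter, 1988]. Theorem 6 uses the extended teaching dimension argument of Hegedűs [1995], and Corollary 7 uses the halving algorithm [Littlestone, 1988]. Families like the one in Proposition 8 are familiar from extremal problems on Helly families [Bollobás and Duchet, 1983]. Proposition 12 uses independent families in the sense of Kleitman and Spencer [1973].

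A related counting result is due to Barto and Mottet [2023]. They characterise the finite algebras that receive only polynomially many homomorphisms from any finite algebra. Choosing a point from the core of every $(p+1)$-set resembles a near-unanimity operation. However, the label of the chosen point need not be a function of the labels of the set, so a convex partition need not be a homomorphism.

## 5 Extensions

**Directed graphs.** In a strongly connected digraph with positive weights, let $I(u,v)$ contain the vertices on shortest directed paths in both directions, as in Thiessen and Gärtner [2021]. All our upper bounds apply with the same proofs. Here the Helly number is bounded by the directed treewidth, which can be small even when the underlying graph is complete.

**Proposition 13.** *A strongly connected weighted digraph of directed treewidth $w\ge1$ has Helly number at most $w+1$.*

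**Open questions.** For weighted graphs and $k\ge3$, we have not determined the exponent of the number of convex $k$-partitions. The graphs of Proposition 9 give $(p-1)(k-1)$, while Theorem 4 gives $(p-1)\binom k2$. We also do not know whether a polynomial bound holds for binary labellings in which each class is a union of a few overlapping convex sets.

## A Proof details

We begin with two facts. The second is the criterion of Berge and Duchet [1975].

**Fact.**

1. *If $\sigma(S)=\sigma(S')$, then $x_S=x_{S'}$.*
2. *For $p\ge2$, we have $\operatorname{he}(X)\le p$ if and only if every set of $p+1$ points has a non-empty core.*

*Proof.* 1. A convex set contains $S$ if and only if it contains $\sigma(S)$.

2. Let $\operatorname{he}(X)\le p$ and $|T|=p+1$. Any $p$ of the sets $\sigma(T\setminus\{t\})$ share a point of $T$, so all of them share a point.

Conversely, let $\operatorname{he}(X)>p$. There is then an inclusion-minimal family $C_1,\dots,C_j$ of convex sets with empty intersection and $j\ge p+1$. Choose $t_i\in\bigcap_{l\ne i}C_l$. Since $t_i\notin C_i$, these points are distinct. Each $C_l$ contains all but at most one point of $T=\{t_1,\dots,t_{p+1}\}$, and hence contains $\operatorname{core}(T)$. So the core is empty. ∎

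### A.1 Upper bounds

*Proof of Lemma 1.* Suppose that $C\cap T=\emptyset$. Write $X\setminus C$ as a union of $q$ convex sets. Since $|T|>q(p-1)$, one of them, say $B$, contains at least $p$ points of $T$.

Consider the family consisting of $B$ and the sets $\sigma(T\setminus\{t\})$ for $t\in T$. Any $p$ or fewer members share a point of $T$:

- If $B$ is among them, the others together miss at most $p-1$ points of $T$, while $|B\cap T|\ge p$.
- Otherwise, they together miss at most $p$ points of $T$, while $|T|\ge p+1$.

By the Helly property, $B$ meets $\operatorname{core}(T)$. As $B$ is disjoint from $C$, the core is not contained in $C$. ∎

*Proof of Lemma 2.* For a convex set $Y$, let $\Lambda(Y)$ be the integer span of the functions $x_R$ with $R\subseteq Y$ and $|R|\le c$. We prove by induction on $|Y|$ that $x_S\in\Lambda(Y)$ for all $S\subseteq Y$. The lemma is the case $Y=\sigma(S)$.

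First let $T\subseteq Y$ have size $c+1$. If $\sigma(T\setminus\{t\})=Y$ for some $t\in T$, then $x_T=x_{T\setminus\{t\}}\in\Lambda(Y)$ by Fact 1.

Otherwise, all the sets $Y_t=\sigma(T\setminus\{t\})$ are proper convex subsets of $Y$. Let $Z=\operatorname{core}(T)$. For $R\subsetneq T$, choose $t\in T\setminus R$. Then $Z\cup R\subseteq Y_t$, so by induction $x_{Z\cup R}\in\Lambda(Y_t)\subseteq\Lambda(Y)$. Identity (1) gives $x_T\in\Lambda(Y)$.

It follows that $\Lambda(Y)$ is closed under multiplication by $x_v$ for $v\in Y$. Indeed, $x_vx_R=x_{R\cup\{v\}}$, and $R\cup\{v\}$ has at most $c+1$ points. Since $\Lambda(Y)$ contains $x_\emptyset=1$, it contains $x_S$ for every $S\subseteq Y$. ∎

*Proof of Theorem 3.* The function $\prod_{v\in C}x_v\prod_{v\notin C}(1-x_v)$ equals one at $C$ and zero elsewhere on $\mathcal C_q$. Hence the functions $x_S$ span the space of all maps $\mathcal C_q\to\mathbb Q$, which has dimension $|\mathcal C_q|$. By Lemma 2, those with $|S|\le c$ already span it. For $q\ge2$ we have $c=q(p-1)$, which proves the second bound.

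For $q=1$ we have $c=p$. Put $y_v=2x_v-1$ and $y_R=\prod_{v\in R}y_v$. The functions $y_R$ with $|R|\le p$ also span the space. Taking complements pairs up the halfspaces, and $y_R(X\setminus C)=(-1)^{|R|}y_R(C)$. Consider the projection
$$(\pi f)(C)=\tfrac12\big(f(C)+(-1)^{p-1}f(X\setminus C)\big).$$
Its image has dimension $|\mathcal C_1|/2$, one for each complementary pair. It fixes $y_R$ if $|R|\equiv p-1\pmod2$ and maps $y_R$ to zero otherwise. Therefore
$$\frac{|\mathcal C_1|}{2}\le\binom n{p-1}+\binom n{p-3}+\dots=\sum_{i=0}^{p-1}\binom{n-1}{i},$$
where the equality is Pascal's rule. ∎

*Proof of Theorem 4.* Fix $n\ge2$. By Theorem 3, every space with at most $n$ points and Helly number at most $p$ satisfies $|\mathcal C_1|\le2n^{p-1}$, and $|\mathcal C_q|\le n^{q(p-1)}$ for $q\ge2$. Here we use $\sum_{i\le j}\binom{n-1}{i}\le n^j$ for $j\ge1$, and $\sum_{i\le j}\binom ni\le n^j$ for $j\ge2$. The empty space satisfies these bounds trivially.

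We prove the claimed bound for all such spaces by induction on $k$. For $k=2$ it is the bound on $|\mathcal C_1|$. For $k\ge3$, the first class $C$ belongs to $\mathcal C_{k-1}$. Given $C$, the family
$$\{B\in\mathcal C\mid B\cap C=\emptyset\}\cup\{X\setminus C\}$$
is a convexity space on $X\setminus C$. All its members other than its ground set are convex in $X$, so its Helly number is at most $p$. The remaining classes form a convex $(k-1)$-partition of this space. The total number is therefore at most
$$n^{(k-1)(p-1)}\cdot2n^{(p-1)\binom{k-1}{2}}=2n^{(p-1)\binom k2}.\qquad∎$$

*Proof of Theorem 5.* By Fact 2, Step 1 takes time $n^{O(p)}$ if we try the values $2,3,\dots$ in turn. Note that $D\le n^c$.

In Step 2 we maintain that the stored expansion of $x_T$ uses only subsets of $\sigma(T)$. If $\sigma(T\setminus\{t\})=\sigma(T)$ for some $t$, we store $x_{T\setminus\{t\}}$. Otherwise we apply (1) and expand each $x_{Z\cup R}$ as follows. Starting from $1$, multiply by the variables $x_v$ with $v\in Z\cup R$, one at a time. After each multiplication, replace every monomial of degree $c+1$ by its stored expansion.

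All sets that occur in this computation lie in $\sigma(Z\cup R)$, which is a proper subset of $\sigma(T)$. So the required expansions are already stored, and the invariant is preserved. There are at most $n^{c+1}$ sets $T$, fewer than $2^{c+1}$ sets $R$ for each, and at most $n$ multiplications for each $R$. Steps 2 and 3 thus take time $n^{O(c)}$.

In Step 4, the spaces $E_{a0}$ and $E_{a1}$ are subspaces of $E_a$. They intersect only in $0$, since they lie in different eigenspaces of the same matrix. By induction on $i$,
$$\sum_{a\in\{0,1\}^i}\dim E_a\le D .$$
The list $L$ therefore never has more than $D$ entries, and each entry is processed by Gaussian elimination.

Let $C\in\mathcal C_q$. The vector $u_C$ is non-zero because $x_\emptyset(C)=1$. By (2), it belongs to $E_a$ for every prefix $a$ of the indicator string of $C$. Hence $C$ is in the final list. Step 5 tests at most $D^k=n^{O(k^2p)}$ tuples with the oracle and returns exactly the convex $k$-partitions. ∎

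*Proof of Theorem 6.* The vertices that a correct learner queries on a target distinguish that target from all others. So $\operatorname{qc}_k(G)\ge t_k(G)\ge1$.

Let $\tau=\max\{t_k(G),3\}$. For every labelling $f$, there is a set of at most $\tau$ vertices on which at most one convex $k$-partition agrees with $f$. If $f$ has convex classes, this holds by the definition of $t_k(G)$. Otherwise there are $u$, $v$, and $z\in I(u,v)$ with $f(u)=f(v)\ne f(z)$, and no convex partition agrees with $f$ on these three vertices.

Suppose that $j\ge2$ partitions remain, and let $f$ give each vertex its most frequent label among them. By the previous paragraph, there is a vertex at which at least $(j-1)/\tau$ of them differ from $f$. Every answer at this vertex leaves at most $j-(j-1)/\tau$ partitions. The greedy query does at least as well, so it multiplies $j-1$ by at most $1-1/\tau$.

Starting with $N$ partitions, only one remains after $\lceil\tau\ln N\rceil$ queries. Theorem 4 gives $\ln N=O(k^2p\log n)$, and Theorem 5 gives the running time. ∎

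*Proof of Corollary 7.* For the first claim, evaluate every listed partition on the sample. For the second, predict the most frequent label among the partitions consistent with the past. Each mistake at least halves their number, so Theorem 4 gives the bound. ∎

### A.2 Lower bounds

*Proof of Proposition 8.* Fix $o\in X$. Call a set convex if it contains $o$ or has at most $p-1$ points. This family is closed under intersection. The hull of any $p$ points contains $o$, so $\operatorname{he}(X)\le p$ by Fact 2. All subsets of a $p$-set containing $o$ are convex, so such a set has an empty core, and $\operatorname{he}(X)=p$.

The halfspaces avoiding $o$ are exactly the subsets of $X\setminus\{o\}$ with at most $p-1$ points. This gives the first count. Every subset of $X\setminus\{o\}$ with at most $q(p-1)$ points is a union of $q$ convex sets and has a convex complement. This gives the second. ∎

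*Proof of Proposition 9.* Let $\Gamma$ be a $(p-1)$-partite graph on $n-1$ vertices, and give its edges weight $3$. Obtain $G$ by joining a new vertex $o$ to every vertex with weight $2$. Each edge is the unique shortest path between its ends. Two non-adjacent vertices have a unique shortest path, which passes through $o$.

The convex sets are thus the sets containing $o$ and the cliques of $\Gamma$, including the empty one. No $p$ vertices of $\Gamma$ form a clique, so the hull of any $p$ vertices contains $o$. Hence $\operatorname{he}(G)\le p$ by Fact 2.

Let $\Gamma$ be complete multipartite with balanced parts. Any set with exactly $q$ vertices in each part is a disjoint union of $q$ cliques, and its complement contains $o$. There are $\Omega(n^{q(p-1)})$ such sets. They give that many members of $\mathcal C_q$, and at least that many convex $(q+1)$-partitions.

For arbitrary $\Gamma$, consider the sample with $n$ negative copies of $o$ and one positive copy of every other vertex. A halfspace containing $o$ makes at least $n$ errors. A halfspace avoiding $o$ is a clique $K$ of $\Gamma$ and makes $n-1-|K|$ errors, and every clique is a halfspace. Minimising the error therefore decides whether $\Gamma$ has a clique of size $p-1$.

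Under the exponential time hypothesis, deciding whether an $\ell$-partite graph has an $\ell$-clique is impossible in time $f(\ell)\,n^{o(\ell)}$ for any computable $f$ [Cygan et al., 2015, Chapter 14]. ∎

*Proof of Proposition 10.* Let $X$ consist of points $o_1,\dots,o_k$ and disjoint blocks $X_{ij}$ of size $m$ for $1\le i<j\le k$. Any choice of sets $P_{ij}\subseteq X_{ij}$ of size $p-2$ defines a partition with classes
$$C_i=\{o_i\}\cup\bigcup_{j>i}P_{ij}\cup\bigcup_{j<i}(X_{ji}\setminus P_{ji}).$$
Call $C_i$ a class of type $i$. Let the convex sets be $X$ and all intersections of classes, taken over all choices. This gives at least $\binom m{p-2}^{\binom k2}$ convex $k$-partitions on $n=k+m\binom k2$ points.

It suffices to check the Helly property for families of classes, because each convex set can be replaced by the classes containing it. Let any $p$ or fewer members of such a family have a common point. Three classes of different types have no common point and $p\ge3$, so at most two types occur. If only type $i$ occurs, $o_i$ is a common point.

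Otherwise, take members $A$ and $B$ of types $i<j$. Their intersection lies in $A\cap X_{ij}$ and so has at most $p-2$ points. If each of these points were missed by some member, then $A$, $B$, and those members would be at most $p$ sets without a common point. So one of the points lies in all members. ∎

*Proof of Proposition 11.* Take $s$ disjoint paths, each with $d$ vertices and unit weights. Join any two vertices on different paths by an edge of weight $d$. A set is convex if and only if it meets each path in a possibly empty subpath. Among any $2s+1$ vertices, three lie on one path, and the middle one belongs to the core. So $\operatorname{he}(G)\le2s$.

A halfspace labels each path independently, with at most one change of label. There are $(2d)^s$ halfspaces, so $\operatorname{qc}_2(G)\ge s\log(2d)$. The labels of a path are determined by the ends of its cut edge or, if it has none, by its own ends. So $t_2(G)\le2s$.

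For the online bound, the adversary treats the paths in turn. On each one it runs a binary search among the $d+1$ possible positive prefixes and contradicts every prediction. This forces $\lfloor\log(d+1)\rfloor$ mistakes per path. ∎

### A.3 Passive learning and directed graphs

*Proof of Proposition 12.* Let $S$ be a set of size $r(X)-1$ such that $\sigma(A)\cap\sigma(S\setminus A)=\emptyset$ for all $A\subseteq S$. Put $M=\lfloor\log n\rfloor+1$ and suppose that $|S|>p\,2^p\ln(2M)$.

Choose $A_1,\dots,A_M\subseteq S$ independently and uniformly at random. Take at most $p$ of the sets $A_i$ and $S\setminus A_i$, with distinct indices. They have no common point with probability at most $(1-2^{-p})^{|S|}<(2M)^{-p}$. There are at most $(2M)^p$ such selections, so for some outcome every selection has a common point.

For this outcome, pick either $\sigma(A_i)$ or $\sigma(S\setminus A_i)$ for each $i$. By the Helly property, each of the $2^M$ choices has a common point. Different choices have different common points, since the two hulls for the same $i$ are disjoint. Hence $n\ge2^M$, a contradiction.

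Finally, a set shattered by halfspaces cannot be split into two parts with intersecting hulls. So the VC dimension is at most $r(X)-1$. ∎

*Proof of Proposition 13.* A *haven of order $p$* assigns to each vertex set $Z$ with $|Z|<p$ a strong component $\beta(Z)$ of $G-Z$, such that $Z'\subseteq Z$ implies $\beta(Z)\subseteq\beta(Z')$. A digraph with such a haven has directed treewidth at least $p-1$ [Johnson et al., 2001].

Let $p=\operatorname{he}(G)$. We may assume $p\ge3$. By Fact 2, there is a set $T$ of size $p$ with an empty core. For each vertex $z$, choose $t(z)\in T$ with $z\notin\sigma(T\setminus\{t(z)\})$.

For $|Z|<p$, the convex set $\sigma(T\setminus t(Z))$ is non-empty and avoids $Z$. Convex sets induce strongly connected subgraphs, so it lies in a strong component $\beta(Z)$ of $G-Z$. If $Z'\subseteq Z$, then $\beta(Z)$ and $\beta(Z')$ both contain $T\setminus t(Z)$, and hence $\beta(Z)\subseteq\beta(Z')$. Thus $\beta$ is a haven of order $p$, and $p\le w+1$. ∎
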